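# NECESSARY AND SUFFICIENT CONDITIONS FOR EDGEWORTH EXPANSIONS OF DENSITY ESTIMATORS WITH BOUNDED, COMPACTLY SUPPORTED KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Edgeworth expansions of a kernel density estimator are known under sufficient conditions of Cramér type. We determine exactly which bounded, compactly supported kernels $K$ admit them. Suppose that the density is bounded and bounded away from zero near the point of estimation, that $h_n\downarrow0$, and that $N=nh_n^d\to\infty$. For $k\ge2$, the $k$-term expansion of the standardized estimator has residual term $o(N^{-k/2})$ if and only if $t^{2/(k-1)}\int(1-\cos tK)\to\infty$ as $t\to\infty$. The two-term expansion of the studentized estimator, centered at its mean, has residual term $o(N^{-1})$ if and only if $t^2\int\{1-\cos(tK+uK^2)\}\to\infty$ uniformly for bounded $u$. The second condition is strictly stronger than the first with $k=2$, so studentization can destroy a valid expansion. Both two-term expansions hold for all $\alpha$-Hölder kernels exactly when $\alpha>1/3$. Under moment conditions, the same proofs give criteria for the sample mean and Student's statistic.

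*Key Words and Phrases:* Kernel estimator, Edgeworth expansion, Cramér condition, Studentization, Diophantine approximation.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Given a kernel $K$ and a bandwidth $h_n$, the estimator of Rosenblatt (1956) and Parzen (1962) at a point $x_0$ is

$$\hat f_n(x_0)=\frac1N\sum_{i=1}^nK\Big(\frac{x_0-X_i}{h_n}\Big),\qquad N=nh_n^d .$$

Its normal approximation is improved by an Edgeworth expansion in powers of $N^{-1/2}$. Hall (1991, 1992) proved such expansions, with and without studentization, for kernels that are piecewise smooth and strictly monotone on their support. They underlie the study of coverage errors by Calonico, Cattaneo and Farrell (2018) and of plug-in bandwidths by Imai and Nishiyama (2022). For $d=1$ and $h_n=cn^{-1/4}$, Umeno and Maesono (2013) gave an explicit two-term expansion with residual term $o(N^{-1})$. In place of Hall's condition they assumed that an oscillatory integral of the kernel decays.

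Some condition is needed, because the uniform kernel gives a lattice distribution. In this paper we show that an oscillatory integral of the kernel decides the question. It need not decay; what matters is how quickly it can return to its maximum. For bounded kernels with compact support, and densities bounded above and below near $x_0$, we obtain necessary and sufficient conditions. They cover every order for the standardized estimator, and the order $N^{-1}$ for the studentized estimator. The latter is the order that governs two-sided confidence intervals.

The closest earlier work concerns the mean of a sample from a fixed law with characteristic function $\varphi$. By Esseen (1945), the one-term expansion holds exactly when the law is non-lattice. For higher orders, Breuillard (2005) and Angst and Poly (2017) used conditions of the form $1-|\varphi(t)|\ge c|t|^{-b}$. Bobkov (2018) related such conditions to the one-term residual in both directions, losing logarithmic factors. Dolgopyat and Fernando (2023) studied laws with finitely many atoms, and Dolgopyat and Hafouta (2022) characterized local expansions for bounded integer-valued summands. The critical power of $t$ for the standardized statistic is already visible in this literature. We remove the logarithmic gap, which turns the bounds into a criterion.

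For Student's statistic, expansions are known for non-singular laws (Hall (1987); see also Beckedorf and Rohde (2022)), and the one-term expansion is known for non-lattice laws (Bloznelis and Putter (2003)). We know of no earlier criterion beyond one term, for Student's statistic or for the studentized kernel estimator. The criterion turns out to differ from the standardized one.

Section 2 states the criteria. Section 3 applies them to Hölder kernels and step kernels. The proofs are collected in Section 4.

## 2. Validity of the asymptotic expansion

Our statistics do not change when $K$ is multiplied by a positive constant. We therefore normalize $K$ by its supremum rather than its integral, and assume the following.

- **(A1)** $K$ is measurable and compactly supported, $|K|\le1$, and $\int K^2>0$.
- **(A2)** $f$ is bounded and bounded away from zero in a neighborhood of $x_0$.
- **(A3)** $h_n\to0$, $N=N_n\to\infty$, and $\sup_nN_{n+1}/N_n<\infty$.

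The last part of (A3) holds whenever $h_n$ is non-increasing, and it is used only for necessity. Let us put

$$\eta_i=K\Big(\frac{x_0-X_i}{h_n}\Big),\qquad \mu=E\eta_1,\qquad \xi_i=\eta_i-\mu,\qquad \sigma^2=nE\xi_1^2 .$$

The standardized and studentized estimators are

$$S_n=\frac{\hat f_n(x_0)-E\hat f_n(x_0)}{\sqrt{Var(\hat f_n(x_0))}}=\frac1\sigma\sum_{i=1}^n\xi_i,\qquad T_n=\frac{\sum_{i=1}^n\xi_i}{\{\sum_{i=1}^n(\eta_i-\bar\eta)^2\}^{1/2}},$$

with $T_n=0$ when the denominator vanishes. The $j$-th cumulant $\kappa_j$ of $S_n$ is $O(N^{-(j-2)/2})$, and we give it weight $j-2$. The $k$-term expansion $G_k$ has as its Fourier–Stieltjes transform $e^{-\omega^2/2}$ times the terms of weight at most $k$ in $\exp\{\sum_{j\ge3}\kappa_j(i\omega)^j/j!\}$. For example,

$$G_2(y)=\Phi(y)-\phi(y)\Big\{\frac{\kappa_3}6H_2(y)+\frac{\kappa_4}{24}H_3(y)+\frac{\kappa_3^2}{72}H_5(y)\Big\},$$

where $\Phi,\phi$ are the standard normal distribution and density functions and $H_j$ are the Hermite polynomials. The formal two-term expansion of $T_n$ (Hall (1992)) is

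$$G^*(y)=\Phi(y)+\phi(y)\Big\{\frac{\kappa_3}6(2y^2+1)+\frac{\kappa_4}{12}(y^3-3y)-\frac{\kappa_3^2}{18}(y^5+2y^3-3y)-\frac{y^3+3y}{4n}\Big\}.$$

We study the residual terms

$$\Delta_k=\sup_y|P(S_n\le y)-G_k(y)|,\qquad \Delta^*=\sup_y|P(T_n\le y)-G^*(y)|$$

by means of the functions

$$\psi(t,u)=\int\big\{1-\cos\big(tK(v)+uK^2(v)\big)\big\}dv,\qquad \psi(t)=\psi(t,0),\qquad \psi^*(t)=\min_{u\in\mathbb R}\Big\{\psi(t,u)+\frac{u^2}{t^2}\Big\}.$$

The first lemma shows that the frequencies at which a characteristic function is large are well separated. The idea comes from the theory of concentration functions; see Friedland and Sodin (2007) and Rudelson and Vershynin (2008). Klartag and Sodin (2012) used it for Berry–Esseen bounds of weighted sums.

**LEMMA 2.1.** *Let $D\ge0$ be an even continuous function on $\mathbb R$ such that $\sqrt D$ is subadditive and $D(t)\ge\lambda t^2$ for $|t|\le1$, where $\lambda>0$. Let $L,\ell,Q>0$, and assume $D(t)>4L$ for $1\le t<\ell$. Then the set $\{0\le t\le Q:D(t)\le L\}$ has measure at most $2(1+Q/\ell)\sqrt{L/\lambda}$.*

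PROOF. Suppose two points of the set are at distance $s<\ell$. Then $D(s)\le4L$, so $s<1$, and therefore $s\le2\sqrt{L/\lambda}$. Now cover $[0,Q]$ by at most $1+Q/\ell$ half-open intervals of length $\ell$. ∎

The lemma implies that a single frequency determines the size of the residual term. Define

$$R(\lambda)=\frac1{\sqrt\lambda}\,\sup_{t\ge1}\frac{e^{-\lambda\psi(t)}}t .$$

**THEOREM 2.2.** *Assume (A1)–(A3) and let $k\ge1$. There are $c,C>0$ such that, for all large $n$,*

$$cR(CN)-CN^{-\frac{k+1}2}\le\Delta_k\le CR(cN)+CN^{-\frac{k+1}2}.$$

PROOF. See Appendix.

**THEOREM 2.3.** *Assume (A1)–(A3), and let $k\ge1$ and $0<\beta<k/2$. Then*

$$\Delta_k=o(N^{-\frac12-\beta})\iff\lim_{t\to\infty}t\,\psi(t)^\beta=\infty,$$

$$\Delta_k=O(N^{-\frac12-\beta})\iff\liminf_{t\to\infty}t\,\psi(t)^\beta>0 .$$

*In particular, for $k\ge2$ we have $\Delta_k=o(N^{-k/2})$ if and only if $t^{2/(k-1)}\psi(t)\to\infty$.*

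PROOF. See Appendix.

Centering $S_n$ at $f(x_0)$ only translates its distribution function by the standardized bias $b_n$. The same criterion therefore applies to the approximation $G_k(y-b_n)$. In the setting of Umeno and Maesono (2013), and under (A1) and (A2), the residual term $o(n^{-3/4})$ is thus equivalent to $t^2\psi(t)\to\infty$.

For the studentized estimator, $\psi^*$ takes the place of $\psi$.

**THEOREM 2.4.** *Assume (A1)–(A3) and let $0<\beta\le1/2$. Then*

$$\Delta^*=o(N^{-\frac12-\beta})\iff\lim_{t\to\infty}t\,\psi^*(t)^\beta=\infty,$$

$$\Delta^*=O(N^{-\frac12-\beta})\iff\liminf_{t\to\infty}t\,\psi^*(t)^\beta>0 .$$

*In particular, $\Delta^*=o(N^{-1})$ if and only if*

$$\lim_{t\to\infty}\ \inf_{|u|\le A}\ t^2\int\big\{1-\cos\big(tK(v)+uK^2(v)\big)\big\}dv=\infty\quad\text{for every }A>0 .$$

PROOF. See Appendix.

The second frequency has a geometric meaning. When $N\psi(t,u)$ is small, the pair $(\sum\eta_i,\sum\eta_i^2)$ lies close to a family of parallel lines with normal vector $(t,u)$. The boundary of the event $\{T_n\le y\}$ runs along these lines when $y\approx-2\sigma u/t$. This value of $y$ is in the central part of the distribution when $Nu^2/t^2$ is bounded. For $\beta>1/2$ the curvature of the boundary has a larger effect, and we do not obtain a criterion in that range.

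The proofs also apply to a fixed law.

**THEOREM 2.5.** *Let $\eta_1,\eta_2,\dots$ be i.i.d. with a non-degenerate law that does not depend on $n$. Put $N=n$ and $\psi(t,u)=1-|Ee^{it\eta_1+iu\eta_1^2}|^2$, and define the other quantities as above.*

*(i) If $k\ge2$ and $E|\eta_1|^{k+2}<\infty$, then $\Delta_k=o(n^{-k/2})$ if and only if $t^{2/(k-1)}\psi(t)\to\infty$.*

*(ii) If all moments of $\eta_1$ are finite, the two equivalences of Theorem 2.4 hold for $0<\beta\le1/2$.*

PROOF. See Appendix.

## 3. Examples

We assume (A1)–(A3) throughout this section. First we find how much regularity of the kernel guarantees each order.

**COROLLARY 3.1.** *Let $0<\alpha<1$ and $k\ge2$.*

*(i) If $K$ is non-constant and $\alpha$-Hölder on some open ball, then*

$$\Delta_k=O\big(N^{-\frac{1+\alpha}{2(1-\alpha)}}+N^{-\frac{k+1}2}\big).$$

*Hence $\Delta_k=o(N^{-k/2})$ if $\alpha>\frac{k-1}{k+1}$. Moreover $\Delta^*=o(N^{-1})$ if $\alpha>\frac13$.*

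*(ii) There is a non-negative, radially non-increasing, $\alpha$-Hölder kernel for which $\Delta_k\ne o(N^{-k/2})$ if $\alpha\le\frac{k-1}{k+1}$, and $\Delta^*\ne o(N^{-1})$ if $\alpha\le\frac13$.*

PROOF. See Appendix.

Lipschitz kernels, such as the Epanechnikov kernel, therefore give standardized expansions of every order, however slowly $N$ grows.

Part (i) needs no monotonicity or differentiability, so it also covers wavelet estimators. At a dyadic point $x_0$ and at all high resolutions, the linear wavelet estimator with scaling function $W$ is a kernel estimator with kernel $\sum_{l\in\mathbb Z}W(l)W(l-v)$. Apart from the Haar function, the scaling functions of Daubechies (1992) have Hölder exponents greater than $1/2$. Both two-term expansions are thus valid for them.

Step kernels show that the two criteria are different.

**COROLLARY 3.2.** *Let $K$ take distinct non-zero values $a_1,\dots,a_m$ on fixed disjoint bounded sets of positive measure, and vanish elsewhere.*

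*(i) For $k\ge2$, the relation $\Delta_k=o(N^{-k/2})$ fails whenever $m\le k$. If $m>k$, it holds for almost all $(a_1,\dots,a_m)$.*

*(ii) The relation $\Delta^*=o(N^{-1})$ fails whenever $m\le3$. If $m\ge4$, it holds for almost all $(a_1,\dots,a_m)$.*

*(iii) If $m=2$, then $\Delta^*\ne o(N^{-3/4})$. If also $a_2/a_1=\sqrt2$, then $\Delta_2=O(N^{-1})$.*

PROOF. See Appendix.

Part (i) is the kernel counterpart of a fact known for discrete laws; see Dolgopyat and Fernando (2023). By (i) and (ii), for almost every kernel with three non-zero values, the two-term expansion is valid before studentization and invalid after it. Part (iii) shows that the loss can be a power of $N$.

## 4. Appendix

We take $n$ large throughout. The letters $c,C$ denote positive constants independent of $n$, and $\asymp$ means that a ratio lies between two such constants.

**Preliminaries**

By (A1) and (A2),

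$$\sigma^2\asymp N,\qquad nE|\xi_1|^j\le C_jN\quad(j\ge2).\tag{1}$$

Let $\zeta=(\xi_1,\xi_1^2-E\xi_1^2)$. For $\tau=(t,u)$ put

$$\varphi(\tau)=Ee^{i\tau\cdot\zeta},\qquad D(\tau)=\frac n2\{1-|\varphi(\tau)|^2\}=\frac n4E|1-e^{i\tau\cdot(\zeta-\zeta')}|^2,$$

where a prime denotes an independent copy. We write $\varphi(t)$ and $D(t)$ when $u=0$. By Minkowski's inequality $\sqrt D$ is subadditive. Also $|\varphi|^n=(1-2D/n)^{n/2}\le e^{-D}$.

Up to an additive constant, $\tau\cdot\zeta$ equals $\vartheta=(t-2\mu u)\eta_1+u\eta_1^2$. We have

$$P(\eta_1=0)\,E(1-\cos\vartheta)\le E\{1-\cos(\vartheta-\vartheta')\}\le4E(1-\cos\vartheta).$$

Since $P(\eta_1=0)\to1$, condition (A2) gives, uniformly in $(t,u)$,

$$D(t,u)\asymp N\psi(t-2\mu u,u).\tag{2}$$

In particular $D(t)\ge cNt^2$ for $|t|\le1$.

For low frequencies we use Theorem 9.10 of Bhattacharya and Rao (1976). Consider a sum of i.i.d. centered random vectors, normalized to have identity covariance. Let $\mathcal L_s$ be the sum of the $s$-th absolute moments of its normalized terms, where $s\ge3$. Let $e(\omega)$ be its characteristic function minus the Edgeworth approximation with $s-3$ correction terms. Then

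$$|\partial^\nu e(\omega)|\le C_s\mathcal L_s\big(|\omega|^{s-|\nu|}+|\omega|^{3(s-2)+|\nu|}\big)e^{-|\omega|^2/4}\tag{3}$$

for $|\nu|\le s$ and $|\omega|\le c_s\mathcal L_s^{-1/(s-2)}$. The constants depend only on $s$ and the dimension. In our applications $\mathcal L_s=O(N^{-(s-2)/2})$, so the range includes $|\omega|\le c\sigma$.

**Proof of Theorem 2.2**

Put $M=\sup_{t\ge1}t^{-1}e^{-D(t)/8}$ and $Q=1/M\ge1$. Let $\hat G_k$ be the Fourier–Stieltjes transform of $G_k$. Esseen's (1945) smoothing lemma with cut-off $\sigma Q$ gives

$$\Delta_k\le C\int_0^Q|\varphi(t)^n-\hat G_k(\sigma t)|\frac{dt}t+\frac{CM}\sigma .$$

By (3) with $s=k+3$, the integral over a small fixed interval $[0,a]$ is $O(N^{-(k+1)/2})$. The contributions of $\varphi^n$ on $[a,1]$ and of $\hat G_k$ on $[a,\infty)$ are $O(e^{-cN})$.

If $1\le t<Qe^{-L/2}$, then $e^{-D(t)/8}\le Mt<e^{-L/2}$, so $D(t)>4L$. By Lemma 2.1, the set $\{0\le t\le Q:D(t)\le L\}$ has measure at most $Ce^{L/2}\sqrt{L/N}$. Hence

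$$\int_1^Qe^{-D(t)}\frac{dt}t\le M\int_0^Qe^{-7D(t)/8}dt\le\frac{CM}{\sqrt N}\int_0^\infty e^{-3L/8}\sqrt L\,dL\le\frac{CM}{\sqrt N}.$$

Together with (2), this proves the upper bound.

For the lower bound, take $t\ge1$ with $D(t)\le n/4$. Put $\varepsilon=|\varphi(t)|^n\ge e^{-2D(t)}$ and

$$F(x)=\exp(i\sigma tx-\varepsilon x^2/2).$$

Since $ES_n^2=1$, we have $|EF(S_n)|\ge\varepsilon/2$. The total variation of $F$ is at most $5\sigma t/\sqrt\varepsilon$. Integrating by parts $k$ times gives $|\int F\,dG_k|\le C(\sigma t)^{-k}$, uniformly in $\varepsilon\le1$. The difference $|EF(S_n)-\int F\,dG_k|$ is at most $\Delta_k$ times the total variation of $F$. Therefore

$$\Delta_k\ge\frac{e^{-3D(t)}}{10\,\sigma t}-CN^{-\frac{k+1}2}.\tag{4}$$

By (2), $\sup_tD(t)=O(N)=o(n)$, so (4) holds for all $t\ge1$. Taking the supremum over $t$ and using (2) completes the proof. ∎

**Proof of Theorem 2.3**

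The zeros of $\psi(t)$ form a group, so either condition on $\psi$ implies that $\psi>0$ on $[1,\infty)$. We then have

$$\lambda^\beta t^{-1}e^{-\lambda\psi(t)}\le\frac{C}{t\,\psi(t)^\beta},\tag{5}$$

and the left side tends to zero as $\lambda\to\infty$, uniformly on bounded subsets of $[1,\infty)$. Thus $R(\lambda)$ is $o(\lambda^{-1/2-\beta})$ under the first condition and $O(\lambda^{-1/2-\beta})$ under the second. Since $\beta<k/2$, sufficiency follows from Theorem 2.2.

Conversely, suppose that $t_j\to\infty$ and that $A_j=t_j^{1/\beta}\psi(t_j)$ is bounded. Fix $\rho>0$, and let $n_j$ be the first $n$ with $N_n\ge\rho t_j^{1/\beta}$. By (A3), for large $j$,

$$\rho t_j^{1/\beta}\le N_{n_j}\le C\rho t_j^{1/\beta}.\tag{6}$$

Along $n_j$ we have $D(t_j)\le C\rho A_j$, and (4) gives

$$N^{\frac12+\beta}\Delta_k\ge c\rho^\beta e^{-C\rho A_j}-o(1),$$

with $c,C$ independent of $\rho$. This excludes the order $o(N^{-1/2-\beta})$. If $A_j\to0$, it also excludes $O(N^{-1/2-\beta})$, because $\rho$ is arbitrary. ∎

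**Proof of Theorem 2.4**

Put $Z_n=\sigma^{-1}\sum(\xi_i^2-E\xi_i^2)$, so that

$$T_n=S_n\big(1+Z_n/\sigma-S_n^2/n\big)^{-1/2}.$$

By (1), each moment of $(S_n,Z_n)$ is bounded in $n$.

*Step 1. The lattice case.* Suppose $\psi(t_0)=0$ for some $t_0>0$. Then $\psi^*$ vanishes at all multiples of $t_0$, and both conditions on $\psi^*$ fail.

With $\ell=2\pi/t_0$, the variable $\sigma S_n$ avoids an open interval of length $\ell$ contained in $[0,2\ell]$. The variable $\sigma T_n$ can fall in the middle third of this interval only if $(1+Z_n/\sigma-S_n^2/n)^{1/2}$ differs from 1 by at least $1/6$. That event has probability $O(N^{-1})$, whereas $G^*$ gives the corresponding interval mass at least $c/\sigma$. Hence $\Delta^*\ge cN^{-1/2}$, and the theorem holds in this case.

From now on $\psi(t)>0$ for $t\ne0$. In particular $K$ is not a multiple of an indicator function, so $K$ and $K^2$ are linearly independent. The eigenvalues of the covariance matrix of $(S_n,Z_n)$ are then bounded and bounded away from zero. Moreover $D(\tau)\ge cN|\tau|^2$ in a fixed neighborhood of the origin.

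*Step 2. Reduction to a bivariate expansion.* Let $P_n$ be the law of $(S_n,Z_n)$, with coordinates $(x,z)$. Let $\Gamma$ be its two-term Edgeworth signed measure, and put $\mathcal E=P_n-\Gamma$. The density $\gamma$ of $\Gamma$, and each of its derivatives, is bounded by $Ce^{-c(x^2+z^2)}$.

Choose a smooth function $r$, with bounded derivatives of all orders, such that $1/2\le r\le2$ and $r(v)=\sqrt{1+v}$ for $|v|\le1/2$. Write $r(v)=1+v/2+v^2q(v)$. Then $q$ and all its derivatives are bounded, and $q(0)=-1/8$. Define

$$w=w_y(x,z)=x-y\,r(z/\sigma).$$

Outside an event of probability $O(N^{-3/2})$, the inequality $T_n\le y$ is equivalent to $w_{y'}(S_n,Z_n)\le0$, where $y'=y(1+y^2/n)^{-1/2}$.

Put $m_j(y)=\int(z/\sigma)^j\gamma(y,z)dz$. Taylor expansion in the upper limit of the $x$-integral gives, uniformly in $y$,

$$\Gamma(w_y\le0)=G_2(y)+\frac y2m_1(y)-\frac y8m_2(y)+\frac{y^2}8m_2'(y)+O(N^{-3/2}).$$

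The joint cumulants of $(S_n,Z_n/\sigma)$ of orders $(1,1)$, $(2,1)$ and $(0,2)$ are $\kappa_3$, $\bar\kappa$ and $\bar\kappa$, where $\bar\kappa=\kappa_4+2/n$. Up to polynomial multiples of $\phi$ with coefficients $O(N^{-3/2})$, we therefore have

$$m_1=\Big(\kappa_3H_1+\frac{\bar\kappa}2H_2+\frac{\kappa_3^2}6H_4\Big)\phi,\qquad m_2=(\bar\kappa+\kappa_3^2H_2)\phi .$$

Substitution yields $\Gamma(w_{y'}\le0)=G^*(y)+O(N^{-3/2})$, uniformly in $y$. For $|y|>N^{1/4}$, the sixth moment of $S_n$ gives $\mathcal E(w_y\le0)=O(N^{-3/2})$. Thus

$$\Delta^*=\sup_y|\mathcal E(w_y\le0)|+O(N^{-3/2}),\tag{7}$$

and we need only consider $|y|\le N^{1/4}$.

For such $y$ put

$$u_t=-\frac{ty}{2\sigma},\qquad D_y(t)=D(t,u_t),\qquad g_u(z)=\exp\{2iuz^2q(z/\sigma)\}.$$

Then we have the identity

$$e^{i\sigma tw}=e^{-i\sigma ty}\,e^{i\sigma(tx+u_tz)}\,g_{u_t}(z).\tag{8}$$

The function $D_y$ is even, and $\sqrt{D_y}$ is subadditive. Since $y/\sigma\to0$, Step 1, (2) and the continuity of $\psi$ show that, for each fixed $t_0$ and all large $n$,

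$$D_y(t)\ge c(t_0)Nt^2\qquad(|t|\le t_0,\ |y|\le N^{1/4}).\tag{9}$$

*Step 3. Fourier estimates with a smooth factor.* For a smooth function $g$ of $\mathbf x=(x,z)$, define

$$\|g\|=\max_{|\nu|\le9}\ \sup_{\mathbf x}\ (1+|\mathbf x|)^{-30}|\partial^\nu g(\mathbf x)| .$$

We claim that, for some fixed $a\in(0,1)$,

$$\Big|\int ge^{i\sigma\tau\cdot\mathbf x}dP_n\Big|\le C\|g\|\{1+D(\tau)\}^{-3}\qquad(\tau\in\mathbb R^2),\tag{10}$$

$$\Big|\int ge^{i\sigma\tau\cdot\mathbf x}d\Gamma\Big|\le C\|g\|(1+\sigma|\tau|)^{-6}\qquad(\tau\in\mathbb R^2),\tag{11}$$

$$\Big|\int ge^{i\sigma\tau\cdot\mathbf x}d\mathcal E\Big|\le C\|g\|N^{-3/2}(1+\sigma|\tau|)^{-3}\qquad(|\tau|\le a).\tag{12}$$

Let $\Pi=(1+|\mathbf x|^2)^{17}$. The derivatives of $g/\Pi$ up to order 9 have $L^1$ norms at most $C\|g\|$. By Fourier inversion, for $\Lambda=P_n$, $\Gamma$ or $\mathcal E$,

$$\Big|\int ge^{i\sigma\tau\cdot\mathbf x}d\Lambda\Big|\le C\|g\|\int_{\mathbb R^2}\frac{|\widehat{\Pi\Lambda}(\sigma\tau+v)|}{(1+|v|)^9}dv.\tag{13}$$

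Here $\widehat{\Pi\Lambda}$ is a linear combination of derivatives of $\hat\Lambda$ of order at most 34. For $\Gamma$ it has Gaussian decay, which gives (11).

A derivative of $\hat P_n=\varphi(\cdot/\sigma)^n$ at $\sigma\tau$ is bounded by a finite sum of terms

$$|\varphi(\tau)|^{n-p}\prod_{l=1}^pn\sigma^{-|\nu_l|}|\partial^{\nu_l}\varphi(\tau)|,\qquad p\le34,\quad|\nu_l|\ge1.$$

Factors with $|\nu_l|\ge2$ are bounded, by (1). Since $E\zeta=0$, a factor with $|\nu_l|=1$ is at most

$$\frac n\sigma\big|E[\zeta\{e^{i\tau\cdot\zeta}-\varphi(\tau)\}]\big|\le\frac n\sigma(E|\zeta|^2)^{1/2}\Big(\frac{2D(\tau)}n\Big)^{1/2}\le C\sqrt{D(\tau)} .$$

Also $|\varphi|^{n-p}\le e^{-D/2}$. Hence $|\widehat{\Pi P_n}(\sigma\tau)|\le C\{1+D(\tau)\}^{-3}$. Subadditivity of $\sqrt D$ and the bound $D(v/\sigma)\le C|v|^2$ give

$$1+D(\tau)\le C(1+|v|)^2\{1+D(\tau+v/\sigma)\},$$

and (10) follows from (13).

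Finally, apply (3) with $s=34$ and discard the correction terms after the second. For small $a$ this gives $|\widehat{\Pi\mathcal E}(\omega)|\le CN^{-3/2}e^{-c|\omega|^2}$ when $|\omega|\le2a\sigma$. This handles the part $|v|\le a\sigma$ of the integral in (13). The remaining part is $O(\sigma^{-7})$, because $\widehat{\Pi\mathcal E}$ is bounded. This proves (12).

*Step 4. Sufficiency.* Assume $\liminf t\psi^*(t)^\beta>0$. Fix $A\ge1$ and put $Q=AN^\beta$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Then

$$1_{\{w\le0\}}=\{1-\chi(w)\}1_{\{w\le0\}}+\chi(w)1_{[-2,0]}(w).$$

The first term is a smooth function of $\mathbf x$ with bounded norm. By (12), its $\mathcal E$-integral is $O(N^{-3/2})$.

For the second term we use Selberg's functions (see Vaaler (1985)). These are integrable functions $B^-\le1_{[-2,0]}\le B^+$ whose Fourier transforms vanish outside $[-\sigma Q,\sigma Q]$ and which satisfy $\int(B^+-B^-)\le C/(\sigma Q)$. It follows that $|\hat B^\pm(\omega)|\le C/(1+|\omega|)$. The measure $\chi(w)P_n$ is positive, and $w$ has a bounded density under $|\Gamma|$. Hence

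$$|\mathcal E(w\le0)|\le C\int_0^Q\Big|\int\chi(w)e^{i\sigma tw}d\mathcal E\Big|\frac{\sigma\,dt}{1+\sigma t}+\frac C{\sigma Q}+CN^{-3/2}.$$

Since $\beta\le1/2$, we have $|u_t|\le CA|y|$ for $t\le Q$. The derivatives of $\chi(w)g_{u_t}(z)$ up to order 9 are at most $C(1+|u_t|)^9(1+|z|)^{18}$, and they vanish unless $|x|\ge|y|/2-2$. Therefore

$$\|\chi(w)g_{u_t}\|\le C_A(1+|y|)^{-3}.$$

Now use (8). Apply (12) for $t\le a/2$, and apply (10) and (11) for $t>a/2$, using (9) on $[a/2,1]$. We obtain

$$|\mathcal E(w\le0)|\le\frac{C_AI_y}{(1+|y|)^3}+\frac CAN^{-\frac12-\beta}+C_AN^{-3/2},\qquad I_y=\int_1^Q\frac{dt}{t\{1+D_y(t)\}^3},\tag{14}$$

where $C$ does not depend on $A$.

Put $t'=t-2\mu u_t=t(1+\mu y/\sigma)$, so that $t'/t\to1$ uniformly. By (2) and $y^2=4\sigma^2u_t^2/t^2$,

$$D_y(t)+y^2\ge cN\psi^*(t').\tag{15}$$

Our assumption and (9) then give $D_y(t)+y^2\ge cNt^{-1/\beta}$ for all $t\ge1$. Using $\beta\le1/2$ again, we find that $D_y(t)>4L$ whenever

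$$1\le t<\ell:=\frac{cN^\beta}{(1+|y|)\sqrt{1+L}} .$$

So the set $E_L=\{1\le t\le Q:D_y(t)\le L\}$ lies in $[\ell,\infty)$, and Lemma 2.1 gives

$$\int_{E_L}\frac{dt}t\le\frac C\ell\Big(1+\frac Q\ell\Big)\sqrt{\frac LN}\le C_A(1+|y|)^2(1+L)^{3/2}N^{-\frac12-\beta}.$$

Let $L_y=\min_{1\le t\le Q}D_y(t)$. Integrating against $3(1+L)^{-4}dL$ over $L\ge L_y$ bounds $I_y$, and (14) becomes

$$N^{\frac12+\beta}|\mathcal E(w_y\le0)|\le\frac{C_A}{(1+|y|)(1+L_y)^{3/2}}+\frac CA+o(1).\tag{16}$$

By (7), $\Delta^*=O(N^{-1/2-\beta})$.

Suppose now that $t\psi^*(t)^\beta\to\infty$. For $t_0\le t\le Q$, the right side of (15) is at least $cA^{-1/\beta}\inf_{s\ge t_0/2}s^{1/\beta}\psi^*(s)$, which is large when $t_0$ is large. Together with (9), this shows that $L_y\to\infty$ uniformly for bounded $y$. The first term on the right of (16) therefore tends to zero uniformly in $y$. Letting $A\to\infty$ gives $\Delta^*=o(N^{-1/2-\beta})$.

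*Step 5. A lower bound from one frequency.* We prove the following statement.

> For every $A>0$ there are $\varepsilon,c_A>0$ with this property. Suppose that, along a subsequence of $n$, numbers $t,u$ and $y=-2\sigma u/t$ satisfy $t\to\infty$, $t=O(\sigma)$, $|u|\le A$, $|y|\le1$ and $D(t,u)\le\varepsilon$. Then $\liminf\sigma t\Delta^*\ge c_A$ along that subsequence.

The constants will not depend on the bound for $t/\sigma$. We may assume that $u$, $y$ and the covariance matrix of $(S_n,Z_n)$ converge. Denote the first two limits by $u_\infty,y_\infty$, and the normal limit of $(S_n,Z_n)$ by $(S,Z)$. In this step, functions of $(x,z)$ are integrated with respect to $P_n$.

Let $J\ge0$ be a Schwartz function with $\int J=1$ and with Fourier transform supported in $[-1,1]$. Let $J_1$ be the convolution of $J$ with $(1+v^2)^{-1}$. Its Fourier transform is also supported in $[-1,1]$, and $J_1(v)\ge c(1+v^2)^{-1}$. Fix $\delta>0$ and put $b=t/\delta$. For $g=g_u$ or $g=1+z^2$, Fourier inversion gives

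$$b\,E[gJ(bw)]=\frac1{2\pi}\int_{-b}^b\hat J(-\omega/b)\,E[ge^{i\omega w}]\,d\omega,\tag{17}$$

and the same holds with $J_1$.

Write $\omega=\sigma s$. Then $s=O(1)$ and $u_s=o(1)$. By (8)–(10), we have $|E[ge^{i\omega w}]|\le C_A(1+\omega^2)^{-3}$ for $|\omega|\le\sigma$, and the range $\sigma<|\omega|\le b$ contributes $o(1)$. Since $b\to\infty$, dominated convergence and the central limit theorem give

$$b\,E[g_uJ(bw)]\to\phi(y_\infty)\,E\big[e^{-iu_\infty Z^2/4}\,\big|\,S=y_\infty\big],\qquad\limsup b\,E[(1+z^2)J_1(bw)]\le C.\tag{18}$$

If $V$ is normal with mean $m$ and variance $v$, then

$$Ee^{i\lambda V^2}=(1-2i\lambda v)^{-1/2}\exp\{i\lambda m^2/(1-2i\lambda v)\}.$$

Hence the first limit in (18) has modulus at least some $c_A'>0$.

Next put $\Theta=e^{i\sigma(tx+uz)}$ and $\theta=E\Theta$, and take $\varepsilon<1/4$. Then $|\theta|^2=(1-2D(t,u)/n)^n\ge1-2\varepsilon$, so $E|\Theta-\theta|^2\le2\varepsilon$. Since $u=u_t$, subadditivity gives $D_y(s)\le2D_y(t+s)+2\varepsilon$. By (8) and (10),

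$$\big|E[(\Theta-\theta)g_ue^{i\sigma sw}]\big|\le\min\big[\sqrt{2\varepsilon},\ C_A\{1+D_y(s)\}^{-3}\big].$$

Bound the minimum by the geometric mean, and integrate as in (17). We get

$$b\,\big|E[(\Theta-\theta)g_uJ(bw)]\big|\le C_A\varepsilon^{1/4}+o(1).\tag{19}$$

Let $F(v)=e^{i\sigma tv}J(bv)$. By (8), $F(w)=e^{-i\sigma ty}\Theta g_uJ(bw)$. Thus (18) and (19) give

$$b\,|EF(w)|\ge\tfrac12c_A'-C_A\varepsilon^{1/4}-o(1).$$

We now replace $w$ by $\tilde w=w/r(z/\sigma)$, which satisfies $\{\tilde w\le v\}=\{w_{y+v}\le0\}$. For large $n$ we have $b\le\sigma t$, and so $|F'(v)|\le C\sigma t(1+b|v|)^{-3}$. Also $|\tilde w-w|\le C|wz|/\sigma$, and every point between $w$ and $\tilde w$ has modulus at least $|w|/2$. Hence

$$|F(\tilde w)-F(w)|\le\frac{Ct|wz|}{(1+b|w|)^3}\le C\delta(1+z^2)J_1(bw).$$

Choose $\varepsilon$ and $\delta$ small, depending only on $A$. By (18), we get $b\,|EF(\tilde w)|\ge c_A'/4$ for large $n$.

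Under $\Gamma$, the variable $\tilde w$ has a density of uniformly bounded variation. One integration by parts gives $|\int F(\tilde w)d\Gamma|\le C/(\sigma t)=o(1/b)$. The total variation of $F$ is at most $\sigma t/b+C\le2\sigma t/b$. Consequently

$$2\sigma t\,\sup_v|\mathcal E(w_v\le0)|\ge c_A'/4-o(1).$$

Since $\sigma tN^{-3/2}\to0$, the statement follows from (7).

*Step 6. Necessity.* Suppose that $t_j\to\infty$ and that

$$A_j=t_j^{1/\beta}\psi^*(t_j)=t_j^{1/\beta}\{\psi(t_j,u^{(j)})+(u^{(j)}/t_j)^2\}$$

is bounded, where $u^{(j)}$ attains the minimum. Since $1/\beta\ge2$, the numbers $|u^{(j)}|$ are bounded by some $A$.

Fix $\rho>0$ and choose $n_j$ as in (6). Put $u=u^{(j)}$ and $t=t_j+2\mu u$. Then $t\sim t_j$ and $t=O(\sigma)$, and (2) gives $D(t,u)+y^2\le C\rho A_j$. If $\rho$ is small, Step 5 applies and yields

$$\liminf_jN^{\frac12+\beta}\Delta^*\ge c\,c_A\,\rho^\beta$$

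along $n_j$. This excludes the order $o(N^{-1/2-\beta})$. If $A_j\to0$, Step 5 applies for every $\rho$, which excludes $O(N^{-1/2-\beta})$.

The last assertion of the theorem follows by taking $\beta=1/2$, since $t^2\psi^*(t)=\min_u\{t^2\psi(t,u)+u^2\}$. ∎

**Proof of Theorem 2.5**

Here $D(t,u)=\frac n2\psi(t-2\mu u,u)$, so (2) holds. Rescaling $\eta_1$ changes neither the statistics nor the conditions. We may therefore assume that $D(t)\ge cnt^2$ for $|t|\le1$.

For (i), the integral over $[0,a]$ in the proof of Theorem 2.2 is $o(n^{-k/2})$ when $E|\eta_1|^{k+2}<\infty$ (Gnedenko and Kolmogorov (1968), §41). The rest of the upper bound is unchanged. The proof of necessity in Theorem 2.3 uses (4) only where $D(t)$ is bounded, and there the requirement $D(t)\le n/4$ is met. Taking $\beta=(k-1)/2$ gives (i).

For (ii), the bounds (1) hold. If $\psi(t_0)=0$ for some $t_0>0$, the law is lattice and Step 1 applies. Otherwise the law has more than two support points, so the covariance matrix of $\zeta$ is non-singular. Steps 2–6 use nothing else about the kernel. ∎

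**Proof of Corollary 3.1**

(i) Choose two points of the ball at which $K$ has different values. By continuity there is a non-degenerate interval $I$ that $K$ crosses along every small translate of the segment joining them.

Let $t$ be large and $|u|\le t/4$. The derivative of $a\mapsto ta+ua^2$ lies in $[t/2,3t/2]$ on $[-1,1]$. So $I$ contains at least $ct$ disjoint intervals, each of length at least $c/t$, on which $\cos(ta+ua^2)\le0$. By the Hölder condition, $K$ needs a length of at least $ct^{-1/\alpha}$ along a segment to cross each of them. Fubini's theorem gives $\psi(t,u)\ge ct^{1-1/\alpha}$. For $|u|>t/4$ we have $u^2/t^2>1/16$. Therefore

$$\psi(t)\ge\psi^*(t)\ge ct^{1-1/\alpha}$$

for large $t$. The first claim follows from Theorem 2.2 and (5) with $\beta=\alpha/(1-\alpha)$. The claim about $\Delta^*$ follows from Theorem 2.4.

(ii) Let $\mathcal C$ be the Cantor function of the symmetric Cantor set whose $j$-th stage consists of $2^j$ intervals of length $2^{-j/\alpha}$. It is $\alpha$-Hölder. Put $K(v)=1-\mathcal C(|v|)$ for $|v|\le1$, and $K(v)=0$ otherwise. Outside a set of measure $C2^{j(1-1/\alpha)}$, the values of $K$ belong to $2^{-j}\mathbb Z$. Hence

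$$\psi^*(t)\le\psi(t)\le Ct^{1-1/\alpha}\qquad\text{at }t=2\pi2^j .$$

Theorems 2.3 and 2.4 give the result. ∎

**Proof of Corollary 3.2**

We have

$$\psi(t,u)\asymp\max_i\operatorname{dist}(ta_i+ua_i^2,\,2\pi\mathbb Z)^2 .$$

For fixed $t\ge1$ and $|u|\le t/4$, the set of $a\in[-1,1]^m$ for which all these distances are at most $\varepsilon$ has measure $O(\varepsilon^m)$. Moving $(t,u)$ by $\varepsilon$ changes the distances by $O(\varepsilon)$.

(i) If $m=1$, then $\psi$ has arbitrarily large zeros. If $2\le m\le k$, apply Dirichlet's theorem to $a_2/a_1,\dots,a_m/a_1$. It gives arbitrarily large $t$ with $\psi(t)\le Ct^{-2/(m-1)}$, so the condition of Theorem 2.3 fails.

Now let $m>k$, and put $\varepsilon=AQ^{-1/(k-1)}$. A grid of mesh $\varepsilon$ shows that the set of $a$ with $\psi(t)\le\varepsilon^2$ for some $t\in[Q,2Q]$ has measure $O(Q\varepsilon^{m-1})$. This is summable over $Q=2^j$. The Borel–Cantelli lemma, applied for each integer $A$, shows that the condition holds for almost all $a$.

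(ii) For $m\ge4$, use a grid of mesh $\varepsilon=A/Q$ in $[Q,2Q]\times[-A,A]$. The exceptional set has measure $O(Q^{3-m})$, and we conclude in the same way. For $m\le2$, failure follows from (i) and $\psi^*\le\psi$.

Let $m=3$, and suppose that $t^2\psi^*(t)\to\infty$. Complete the vectors $(a_i)$ and $(a_i^2)$ to a basis of $\mathbb R^3$. The coordinates $(t,u,v)$ of the points of $2\pi\mathbb Z^3$ in this basis form a lattice, on which $\psi(t,u)\le Cv^2$. By our supposition, for each $A$ only finitely many lattice points satisfy $|u|\le1$, $|v|\le1$ and $|tv|\le A$.

In particular no non-zero lattice point has $u=v=0$, since its multiples would be infinitely many such points. So there is $u_0\in(0,1]$ such that no non-zero lattice point has $v=0$ and $|u|\le u_0$. By Minkowski's theorem there is $A$ such that every box

$$|t|\le Q,\qquad|u|\le u_0,\qquad|v|\le A/Q$$

contains a non-zero lattice point. These points have $v\ne0$, and $v\to0$ as $Q\to\infty$. Thus there are infinitely many of them, all with $|tv|\le A$, which is a contradiction.

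(iii) For $m=2$, the zeros of $\psi(t,u)$ form a lattice in $\mathbb R^2$. Minkowski's theorem gives points of this lattice with arbitrarily large $t$ and $|u|\le C/t$; if a non-zero point has $u=0$, we take its multiples. At these points $\psi^*(t)\le Ct^{-4}$. Theorem 2.4 with $\beta=1/4$ gives $\Delta^*\ne o(N^{-3/4})$.

If $a_2/a_1=\sqrt2$, the inequality $|j\sqrt2-l|\ge c/j$ for integers $j\ge1$ and $l$ gives $\psi(t)\ge ct^{-2}$ for large $t$. Theorem 2.3 with $k=2$ and $\beta=1/2$ gives $\Delta_2=O(N^{-1})$. ∎
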